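# Sequential anomaly identification under generalized error metrics and arbitrary dependence between sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anomalous sources among $M$ data streams are to be identified sequentially, with a budget of $K$ observations per instant and with control of the probability of $k$ or more mistakes. The existing optimality theory assumes independent sources, and its error guarantees can fail badly otherwise. Here the guarantee is required under every joint law with the given marginals. For the generalized misclassification and the generalized familywise error rates, the optimal expected time is determined to first order under every such law, and is attained by a single family of policies. The optimal information rate is then evaluated when the sources are independent but not known to be. An expected maximum of log-likelihood ratios takes the place of their expected sum, up to one nat. A formula in terms of trimmed Kullback–Leibler numbers gives the rate up to the sharp factor $1-1/e$, for all densities, tolerances and budgets. For homogeneous sources and $k,K\ge2$, the relative cost of protection against dependence vanishes if and only if $\lambda:=kK/M\to0$. As $\lambda\to\infty$, the rate $\lambda\mu^2/2$ for a Gaussian mean shift $\mu$ is replaced by $\mu\sqrt{2\log\lambda}$.

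## I. Introduction

Links in a network share traffic, stocks respond to the same news, and neighboring sensors share an environment. When such sources are monitored for anomalies, the regular and the anomalous behavior of each source may be well understood, while little is known about how simultaneous measurements depend on each other.

With many sources it is customary to tolerate a few mistakes, and to control only the probability of $k$ or more [1]. Song and Fellouris [2] found asymptotically optimal sequential procedures under such generalized error metrics. Tsopelakos and Fellouris [3] solved the problem in which only $K$ of the $M$ sources can be observed per instant, extending their treatment of the classical metrics [4]. If all Kullback–Leibler (KL) numbers equal $I$, the optimal expected time at level $\alpha$ is asymptotic to $|\log\alpha|/(\lambda I)$, where $\lambda=kK/M$. Tolerance therefore divides the time by $k$. Later work has addressed second-order terms under full sampling [5] and composite hypotheses under classical error control [6].

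These results assume independent sources, and for $k>1$ the assumption matters even for validity. If all sources are observed and are copies of one stream, the sum-intersection rule of [2], [3] counts the same evidence $k$ times, and errs with probability $\alpha^{1/k+o(1)}$.

Bartroff [7] controls generalized error rates under any dependence, using marginal test statistics, but gives no optimality theory. Chaudhuri and Fellouris [8] prove asymptotic optimality for dependent streams under classical familywise error control. Dubey and Huo [9] pool sequential evidence by averages that remain valid under any dependence, but prove optimality only for product models. To our knowledge, it has remained unknown how much of the gain from tolerance survives without the independence assumption, even under full sampling.

We answer this question as follows.

1. We characterize the optimal expected time under every joint law, for both error metrics of [3] (Theorems 4.1 and 5.1). Only finite KL numbers are required.
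2. We reduce the resulting optimization over couplings to explicit quantities (Theorems 3.1 and 3.2, Corollary 3.1). When the true law is a product, the bounds are within one nat, and within a factor $1-1/e$, whatever the densities, the tolerance and the budget.
3. For homogeneous sources we find a transition at $kK\approx M$ (Theorems 6.1 and 6.2). Below it, random sampling rarely observes two of any $k$ given sources together, and nearly the full gain survives. Above it, the rate grows only like the expected maximum of $\lambda$ log-likelihood ratios (LLRs).

The main novelty is in the second and third items. The first adapts known methods: Chernoff's max-min design [10], its version for multiple correct answers [11], two-stage sampling [12], and the duality between KL projections and e-variables [13], [14]. Degenne and Serré [15] give a general theory of optimal rates for identification with a single correct answer, with one algorithm attaining them over any dominated model. Our model is not dominated, has multiple correct answers and has a pathwise budget, so we give direct proofs.

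The second item also borrows ideas. Trimming a likelihood ratio goes back to Huber [16]. The validity of averages of e-variables under any dependence is emphasized in [17]. The factor $1-1/e$ comes from an argument for prophet inequalities [18], [19], which becomes applicable once we show that our divergence dominates an optimal stopping recursion.

Section II formulates the problem, and Section III analyzes the max-min problem that governs it. Section IV gives the lower bound and Section V the policy that attains it. Section VI treats homogeneous sources, and Section VII concludes. Proofs are in the appendices.

We write $[M]:=\{1,\dots,M\}$ and $x^+:=\max\{x,0\}$, and $\triangle$ denotes symmetric difference. A maximum over the empty set is $0$, and $0\cdot\infty=0$. The relations $x\sim y$ and $x\gtrsim y$ mean $x/y\to1$ and $\liminf x/y\ge1$, respectively.

## II. Problem formulation

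Let $\mathbb S$ be a standard Borel space. The vectors $X(n)=(X_1(n),\dots,X_M(n))$, $n\ge1$, are iid with an unknown law $P$ on $\mathbb S^M$. Source $i$ has density $f_{1i}$ if it is anomalous and $f_{0i}$ otherwise, with respect to a $\sigma$-finite measure.

For $A\subseteq[M]$, let $\mathcal P_A$ be the set of **all** laws whose $i$th marginal is $f_{1i}$ for $i\in A$ and $f_{0i}$ for $i\notin A$. Let $P_A^\otimes$ be the product law in $\mathcal P_A$, and let $\mathcal P:=\bigcup_A\mathcal P_A$. We write $\mathsf P_P$ and $\mathsf E_P$ for probability and expectation under $P$, and $P_S$ for the marginal of $P$ on the coordinates in $S$.

A policy $(R,T,\Delta)$ observes at time $n$ the sources in $R(n)\subseteq[M]$, stops at time $T\ge1$, and declares the sources in $\Delta$ anomalous. Let $\mathcal F_n$ be generated by the data observed up to time $n$ and by independent randomization variables $Z(0),\dots,Z(n)$. We require that $R(n)$ be $\mathcal F_{n-1}$-measurable, that $T$ be a stopping time, and that $\Delta$ be $\mathcal F_T$-measurable.

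### A. The sampling constraint

Fix a real $K\in(0,M]$. As in [3], we require that, almost surely under every $P\in\mathcal P$,

$$T<\infty\quad\text{and}\quad\sum_{n=1}^T|R(n)|\le KT. \tag{1}$$

We also require $R(n)\in\mathcal R$. Here $\mathcal R$ is either the family of all subsets of $[M]$ or, for integer $K$, the family of subsets of size at most $K$. All results hold for both choices.

A *design* is a probability vector $w$ on $\mathcal R$ with $\sum_Sw_S|S|\le K$, and $\mathcal W$ is the set of designs. The sampling frequencies $c_i(w):=\sum_{S\ni i}w_S$ form a vector in

$$\mathcal D(K):=\Big\{c\in[0,1]^M:\ \sum_ic_i\le K\Big\}.$$

Under $\mathsf P_w$ and $\mathsf E_w$, the symbol $S$ denotes a random set with law $w$.

### B. The error constraints

Control of the *generalized misclassification rate*, with $k\in[M]$, means that

$$\mathsf P_P(|\Delta\triangle A|\ge k)\le\alpha\qquad\text{for all }A\subseteq[M],\ P\in\mathcal P_A. \tag{2}$$

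Control of the *generalized familywise error rates*, with positive integers $k_1,k_2$ such that $k_1+k_2\le M$, means that

$$\mathsf P_P(|\Delta\setminus A|\ge k_1)\le\alpha,\quad \mathsf P_P(|A\setminus\Delta|\ge k_2)\le\beta\qquad\text{for all }A\subseteq[M],\ P\in\mathcal P_A. \tag{3}$$

In [3] these inequalities are imposed only for $P=P_A^\otimes$. For either metric, let $\mathcal J(P)$ be the infimum of $\mathsf E_P[T]$ over the policies that satisfy the sampling and error constraints. We let $\alpha\to0$. Under (3) we also assume that $|\log\alpha|\sim r|\log\beta|$ for some $r\in(0,\infty)$.

To treat the two metrics together, define for a decision $B$ and an anomalous set $G$

$$a(B,G):=\begin{cases}|\log\alpha|\,\mathbf 1\{|B\triangle G|\ge k\}&\text{under (2)},\\ \max\big\{|\log\alpha|\,\mathbf 1\{|B\setminus G|\ge k_1\},\ |\log\beta|\,\mathbf 1\{|G\setminus B|\ge k_2\}\big\}&\text{under (3)}.\end{cases}$$

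Set $\rho(B,G):=\lim a(B,G)/|\log\alpha|$ and $\mathcal G(B):=\{G:\rho(B,G)>0\}$. Thus $\mathcal G(B)$ consists of the sets that must be ruled out before $B$ is declared. It always contains $B^c$.

### C. Distributional assumptions

We assume only that $\mathrm{KL}(f_{1i}\|f_{0i})$ and $\mathrm{KL}(f_{0i}\|f_{1i})$ belong to $(0,\infty)$ for each $i$.

Given the true set $A$, let $p_i$ be the true density of source $i$, let $q_i$ be its other density, and put

$$\ell_i:=\log\frac{p_i(X_i)}{q_i(X_i)},\qquad F_i:=\mathsf E[\ell_i]=\mathrm{KL}(p_i\|q_i).$$

Expectations without a subscript are taken under $P_A^\otimes$.

## III. The max-min optimization problem

Fix $A\subseteq[M]$. For $P\in\mathcal P_A$, define

$$D(w;P,G):=\inf_{Q\in\mathcal P_G}\sum_Sw_S\,\mathrm{KL}(P_S\|Q_S),\qquad \Gamma(P):=\max_{B\subseteq[M]}\ \sup_{w\in\mathcal W}\ \min_{G\in\mathcal G(B)}\frac{D(w;P,G)}{\rho(B,G)}. \tag{4}$$

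Sections IV and V show that $\mathcal J(P)\sim|\log\alpha|/\Gamma(P)$. If both $P$ and $Q$ were restricted to product laws, $D$ would be the sum $\sum_{i\in A\triangle G}c_i(w)F_i$ that underlies [3]. In this section we determine what replaces that sum.

### A. The maximum of the log-likelihood ratios

For $U\subseteq[M]$, let

$$H_P(w,U):=\sum_Sw_S\,\mathsf E_P\Big[\max_{i\in S\cap U}\ell_i^+\Big].$$

**Theorem 3.1.** *Let $w\in\mathcal W$, $G\subseteq[M]$ and $U:=A\triangle G$.*

*(i) For every $P\in\mathcal P_A$,*

$$\mathsf E_w\Big[\max_{i\in S\cap U}F_i\Big]\le D(w;P,G)\le H_P(w,U).$$

*In particular, $0<\Gamma(P)<\infty$.*

*(ii) If $P=P_A^\otimes$, then also $D(w;P,G)\ge H_P(w,U)-1$.*

*Proof:* Appendix A. ∎

### B. Trimmed Kullback–Leibler numbers

An error of one nat is too large when the signals are weak or the budget is small. A multiplicative approximation requires a different quantity. For $t\ge0$, define the *trimmed KL number*

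$$F_i(t):=\min\{\mathrm{KL}(p_i\|q'):\ q'\text{ is a density and }q'\le e^tq_i\}.$$

Note that $F_i(0)=F_i$. Let $m_i(\theta):=\int\min\{p_i,\theta q_i\}$. On $(0,\infty)$, the function $m_i(\theta)/\theta$ is continuous and nonincreasing, with limits $1$ and $0$. Hence for each $t>0$ we can fix $\theta_i(t)>0$ that solves $\theta=e^tm_i(\theta)$. We set $\theta_i(0):=0$.

**Lemma 3.1.** *The minimum defining $F_i(t)$ is attained, and there is a random variable $Y_i\ge0$ such that, for all $t\ge0$,*

$$t+F_i(t)=\mathsf E[\max\{\ell_i,\log\theta_i(t)\}]=\mathsf E[\max\{Y_i,t\}].$$

The next lemma gives an explicit replacement for the product of likelihood ratios.

**Lemma 3.2.** *Let $i_1,\dots,i_n$ be distinct sources. Set $v_0:=0$, $\mathcal E_0:=1$ and, with $\theta_j:=\theta_{i_j}(v_{j-1})$,*

$$\mathcal E_j:=\big(e^{\ell_{i_j}}-\theta_j\big)^++m_{i_j}(\theta_j)\,\mathcal E_{j-1},\qquad v_j:=v_{j-1}+F_{i_j}(v_{j-1}). \tag{5}$$

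*Then $\mathsf E[\log\mathcal E_n]\ge v_n$. Moreover, $\mathsf E_Q[\mathcal E_n]=1$ for every law $Q$ under which these sources have marginals $q_{i_1},\dots,q_{i_n}$.*

By Lemma 3.1, the recursion for $v_j$ is the backward induction for optimally stopping independent variables $Y_{i_n},\dots,Y_{i_1}$. This is the link with prophet inequalities.

In contrast to [3], the joint law of the sampled set now matters, and not just the frequencies. We use pivotal sampling, whose properties below are known [20], [21].

**Lemma 3.3.** *For each $c\in\mathcal D(K)$ there is a design $w^c$ with frequencies $c$, supported on sets of size at most $\lceil K\rceil$, such that*

$$\mathsf E_{w^c}\Big[\prod_{i\in S}(1-x_i)\Big]\le\prod_{i=1}^M(1-c_ix_i)\qquad\text{for all }x\in[0,1]^M. \tag{6}$$

For $c\in\mathcal D(K)$ and $U\subseteq[M]$, define

$$\psi(c,U):=\min_{t\ge0}\Big\{t+\sum_{i\in U}c_iF_i(t)\Big\}.$$

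**Theorem 3.2.** *Let $U:=A\triangle G$. For all $w\in\mathcal W$ and $c\in\mathcal D(K)$,*

$$D(w;P_A^\otimes,G)\le\psi(c(w),U),\qquad D(w^c;P_A^\otimes,G)\ge(1-1/e)\,\psi(c,U).$$

**Corollary 3.1.** *For either error metric,*

$$(1-1/e)\,\Psi_A\le\Gamma(P_A^\otimes)\le\Psi_A,\qquad\text{where}\quad \Psi_A:=\max_B\max_{c\in\mathcal D(K)}\min_{G\in\mathcal G(B)}\frac{\psi(c,A\triangle G)}{\rho(B,G)}. \tag{7}$$

*For the misclassification metric,*

$$\Psi_A=\max_{c\in\mathcal D(K)}\ \min_{t\ge0}\Big\{t+\min_{|U|=k}\sum_{i\in U}c_iF_i(t)\Big\}, \tag{8}$$

$$0\le\sup_{w\in\mathcal W}\min_{|U|=k}H_{P_A^\otimes}(w,U)-\Gamma(P_A^\otimes)\le1. \tag{9}$$

*Proof:* The three lemmas, the theorem and the corollary are proved in Appendix A. ∎

**Remark 3.1.** Setting $t=0$ in (8) gives the constant $V(k,K,\boldsymbol F(A))$ of [3]. Up to the factor $1-1/e$, unknown dependence thus adds one scalar variable to that problem: at a cost of $t$ nats per instant, the alternative can trim all its KL numbers at once. The factor is best possible, by Theorem 6.2(iii).

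## IV. Universal asymptotic lower bound

**Theorem 4.1.** *For either error metric and every $P\in\mathcal P$,*

$$\mathcal J(P)\gtrsim\frac{|\log\alpha|}{\Gamma(P)}.$$

*Proof:* Appendix B. ∎

**Remark 4.1.** The proof uses (1) only under $P$. It therefore applies to any family of policies that achieves the time $(1+o(1))|\log\alpha|/V$ of [3] under $P_A^\otimes$, where $V=V(k,K,\boldsymbol F(A))$. For such a family, the supremum over $\mathcal P$ of the probability of $k$ or more mistakes is at least $\alpha^{\Gamma(P_A^\otimes)/V+o(1)}$.

## V. An asymptotically optimal policy

### A. Plans

A *plan* $\pi$ consists of a decision $B$, a design $w$, and bounded measurable scores $g_G(S,x_S)$, $G\in\mathcal G(B)$, such that

$$\sum_Sw_S\int e^{g_G(S,\cdot)}\,dQ_S\le1\qquad\text{for all }Q\in\mathcal P_G. \tag{10}$$

Its rate under $P$ is

$$\gamma(\pi,P):=\min_{G\in\mathcal G(B)}\frac1{\rho(B,G)}\sum_Sw_S\int g_G(S,\cdot)\,dP_S.$$

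**Lemma 5.1.** *There is a sequence of plans $\pi_1,\pi_2,\dots$ such that $\sup_j\gamma(\pi_j,P)\ge\Gamma(P)$ for every $P\in\mathcal P$.*

*Proof:* Appendix C. ∎

### B. The policy

The policy proceeds in rounds $s=1,2,\dots$, each of which uses only its own data. Round $s$, with $u:=|\log\alpha|+s$, has three steps.

1. **Learning.** Sample each $S\in\mathcal R$ exactly $\lceil\sqrt u\rceil$ times. The candidate plans are $\pi_1$ and those $\pi_j$, $j\le u$, whose scores are bounded by $u^{1/8}$ in absolute value. Estimate their rates by replacing each $P_S$ with its empirical distribution. Select a candidate $(B,w,(g_G))$ with the largest estimate.
2. **Testing.** For at most $\lceil u^2\rceil$ instants, draw the sampled sets independently from $w$, and add up the scores $g_G$ for each $G\in\mathcal G(B)$. The round succeeds as soon as all these sums simultaneously reach their thresholds $a(B,G)+\log(s(s+1))$.
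3. **Stopping.** After a success, sample nothing until the budget in (1) is met, and then stop with $\Delta=B$. Otherwise, start the next round.

**Theorem 5.1.** *For either error metric, this policy satisfies the sampling and error constraints. For every $P\in\mathcal P$,*

$$\mathsf E_P[T]\sim\mathcal J(P)\sim\frac{|\log\alpha|}{\Gamma(P)}.$$

*Proof:* Appendix C. ∎

## VI. The homogeneous case

Consider the misclassification metric, and suppose that all $\ell_i$ have the law of a single variable $\ell$ with mean $I$. Set

$$\lambda:=kK/M,\qquad\Gamma^\otimes:=\Gamma(P_A^\otimes).$$

When independence may be assumed, the optimal rate is $\lambda I$ [3]. Let $h(n)$ be the expected maximum of $n$ independent copies of $\ell^+$, and extend $h$ to $[0,\infty)$ by linear interpolation. In limits with respect to $\lambda$, the law of $\ell$ is fixed and $M,k,K$ vary arbitrarily.

**Theorem 6.1.**

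*(i) For every $P\in\mathcal P_A$,*

$$(1-e^{-\lambda})I\le\Gamma(P)\le\min_{t\ge0}\{t+\lambda\,\mathsf E(\ell-t)^+\}.$$

*The right-hand side is $o(\lambda)$ as $\lambda\to\infty$.*

*(ii) If $k=1$ or $K\le1$, then $\Gamma^\otimes=\lambda I$. If $k\ge2$ and $K\ge2$, then*

$$\delta\min\{\lambda,1\}\le1-\frac{\Gamma^\otimes}{\lambda I}\le\frac\lambda2,$$

*where $\delta>0$ depends only on the law of $\ell$.*

*(iii) As $\lambda\to\infty$, $\Gamma^\otimes\sim h(\lambda)$. In particular, $\Gamma^\otimes\to\operatorname{ess\,sup}\ell$, which is finite for finite alphabets.*

**Theorem 6.2.** *Let $f_{0i}=\mathcal N(0,1)$ and $f_{1i}=\mathcal N(\mu,1)$ for all $i$, with $\mu>0$, and let $A$ be arbitrary.*

*(i) For fixed $\mu$, as $\lambda\to\infty$,*

$$\Gamma^\otimes\sim\sup_{P\in\mathcal P_A}\Gamma(P)\sim\mu\sqrt{2\log\lambda}.$$

*(ii) For all $\mu,M,k,K$, the ratio of $\Gamma^\otimes$ to*

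$$\min\Big\{\lambda\mu^2,\ \mu^2+\mu\sqrt{\log(2+\lambda\mu)}\Big\}$$

*lies between two positive absolute constants.*

*(iii) The infimum of $\Gamma^\otimes/\Psi_A$ over $\mu,M,k,K$ equals $1-1/e$.*

*Proof:* Both theorems are proved in Appendix D. ∎

**Remark 6.1.** Take $\mu=1$, $M=1000$ and $k=100$. With $K=2$, protection against dependence costs at most 10% of the rate. With $K=M$, the rate under assumed independence is $50$, whereas (9) and $h(100)\approx3.01$ place $\Gamma^\otimes$ between $2$ and $3.1$. A rule that waits for marginal LLRs to reach thresholds asymptotic to $|\log\alpha|$ has rate at most $I=0.5$. By Theorem 6.2(i), such rules are suboptimal by an unbounded factor as $\lambda$ grows.

**Remark 6.2.** For the familywise metric with $r=1$,

$$\mathbf 1\{|B\triangle G|\ge k_1+k_2-1\}\le\rho(B,G)\le\mathbf 1\{|B\triangle G|\ge\min(k_1,k_2)\}.$$

Its rate therefore lies between the misclassification rates with tolerances $\min(k_1,k_2)$ and $k_1+k_2-1$. Hence Theorem 6.2(i)–(ii) also holds for this metric when $k_1=k_2=k$.

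## VII. Conclusion

We have determined the first-order optimal time for anomaly identification with generalized error control under arbitrary dependence. For homogeneous sources, the $k$-fold gain of [2], [3] needs no independence assumption when $kK$ is small relative to $M$. When $kK$ is large relative to $M$, no policy that is valid under all joint laws can retain it, whatever the true law is.

The results have three limitations. The error probabilities tend to zero before any other parameter varies. The policy of Section V establishes attainability and is not designed to be computationally efficient. Finally, when the true law is itself dependent, (4) is exact, but our explicit bounds on it need not match. Efficient policies based on (5), and intermediate models such as Gaussian copulas, are natural next problems.

## Appendix A

This appendix proves the results of Section III. We use the following consequence of Jensen's inequality. If $\mathcal E>0$, $\log\mathcal E$ is $P$-integrable and $\mathsf E_Q[\mathcal E]\le1$, then

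$$\mathrm{KL}(P\|Q)\ge\mathsf E_P[\log\mathcal E]. \tag{11}$$

*Proof of Theorem 3.1.* (i) By data processing, $\mathrm{KL}(P_S\|Q_S)\ge F_i$ for all $i\in S\cap U$ and $Q\in\mathcal P_G$. This gives the lower bound.

For the upper bound, draw $X\sim P$ and an independent standard exponential variable $\tau$. For each $i\in U$ with $\ell_i>\tau$, replace $X_i$ by a fresh draw from the density proportional to $(q_i-p_i)^+$. Let $Q^\circ$ be the law of the resulting vector.

Given $X$, a coordinate $i\in U$ is retained with probability $\min\{1,q_i(X_i)/p_i(X_i)\}$. Its new density is therefore $\min\{p_i,q_i\}+(q_i-p_i)^+=q_i$, so $Q^\circ\in\mathcal P_G$.

All coordinates in $S$ are retained with conditional probability $\exp(-\max_{S\cap U}\ell_i^+)$. Hence $dQ^\circ_S\ge\exp(-\max_{S\cap U}\ell_i^+)\,dP_S$, and

$$\mathrm{KL}(P_S\|Q_S^\circ)\le\mathsf E_P\Big[\max_{i\in S\cap U}\ell_i^+\Big]<\infty\qquad\text{for every }S. \tag{12}$$

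This proves the upper bound and the finiteness of $\Gamma(P)$. For positivity, take $B=A$ and a design with all frequencies positive.

(ii) Fix $S$ and $Q\in\mathcal P_G$. Put $J:=(S\cap U)\cup\{0\}$, $\ell_0:=0$ and $n:=|J|$. Let $\zeta$ be the sum of the laws of the $\ell_i$, $i\in J$, under $P_A^\otimes$. Under both laws, adjoin independent uniform variables $\xi_i$ on $(0,1)$. This leaves the divergence unchanged. Define

$$N_i:=\zeta((\ell_i,\infty))+\xi_i\,\zeta(\{\ell_i\}),\qquad\mathcal E:=\sum_{i\in J}e^{\ell_i-N_i}.$$

If $i$ is chosen uniformly from $J$, then $\ell_i$ has law $\zeta/n$. By the randomized probability integral transform, $N_i/n$ is then uniform. Thus, under $P_A^\otimes$,

$$\sum_{i\in J}\mathsf P(N_i\le y)=y,\qquad0\le y\le n.$$

Each $N_i$ depends only on $(\ell_i,\xi_i)$, so a change of measure in each term gives

$$\mathsf E_Q[\mathcal E]=\sum_{i\in J}\mathsf E[e^{-N_i}]=\int_0^ne^{-y}\,dy\le1.$$

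Since $\ell_i>\ell_j$ implies $N_i\le N_j$, some index attains both $\max_J\ell_i$ and $\min_JN_i$. Hence $\log\mathcal E\ge\max_J\ell_i-\min_JN_i$. All $N_i$ are at most $n$, and by independence

$$\mathsf P\big(\min_JN_i>y\big)=\prod_{i\in J}\big(1-\mathsf P(N_i\le y)\big)\le e^{-y},\qquad0\le y\le n.$$

So $\mathsf E[\min_JN_i]\le1$. By (11), $\mathrm{KL}(P_S\|Q_S)\ge\mathsf E[\max_{S\cap U}\ell_i^+]-1$. Averaging over $S$ completes the proof. ∎

*Proof of Lemma 3.1.* We drop the index $i$. Let $t>0$ and $\theta=\theta(t)$. The density $q^t:=\min\{p,\theta q\}/m(\theta)$ satisfies $q^t\le e^tq$ and

$$p/q^t=e^{-t}\max\{e^\ell,\theta\}=m(\theta)+e^{-t}(e^\ell-\theta)^+.$$

For any density $q'\le e^tq$, it follows that

$$\int q'\,p/q^t\le m(\theta)+\int(p-\theta q)^+=1.$$

By (11), $q^t$ attains the minimum. This proves the first identity for $t>0$, and it is trivial for $t=0$.

For the second identity, let $\xi$ be an independent uniform variable and put $W:=\xi e^\ell$. The distribution function of $W$ is $\mathsf E[\min\{1,\theta e^{-\ell}\}]=m(\theta)$. It is continuous, so $m(W)$ is uniform. Define

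$$Y:=\log\big(W/m(W)\big)\ge0. \tag{13}$$

Then $\mathsf E[Y]=\mathsf E[\ell]$, which is the case $t=0$. For $t>0$, the monotonicity of $m(\theta)$ and of $\theta/m(\theta)$ gives

$$\max\{Y,t\}=\log\max\{W,\theta\}-\log\max\{m(W),m(\theta)\}.$$

For $b>0$ we have $\mathsf E[\log\max\{\xi,b\}]=(\log b)^+-(1-b)^+$. Conditioning on $\ell$, the first logarithm has mean $\mathsf E[\max\{\ell,\log\theta\}]-(1-m(\theta))$. The second has mean $-(1-m(\theta))$. Subtracting gives the identity. ∎

*Proof of Lemma 3.2.* We have $\int(e^{\ell_i}-\theta)^+q_i=1-m_i(\theta)$. Hence $\mathsf E_Q[\mathcal E_j]=1$ by induction, using only the marginals of $Q$.

Each $\log\mathcal E_j$, $j\ge1$, is integrable, since it lies between $\ell_{i_1}$ minus a constant and $\max_{l\le j}\ell_{i_l}^+$ plus a constant. Suppose that $\mathsf E[\log\mathcal E_{j-1}]\ge v_{j-1}$. For $b,b'\ge0$, not both zero, the function $y\mapsto\log(b+b'e^y)$ is convex and nondecreasing. Since $\mathcal E_{j-1}$ is independent of $\ell_{i_j}$ under $P_A^\otimes$, Jensen's inequality gives

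$$\mathsf E[\log\mathcal E_j]\ge\mathsf E\Big[\log\Big((e^{\ell_{i_j}}-\theta_j)^++m_{i_j}(\theta_j)e^{v_{j-1}}\Big)\Big]=\mathsf E[\max\{\ell_{i_j},\log\theta_j\}]=v_j.$$

The last equality is Lemma 3.1. ∎

*Proof of Lemma 3.3.* Suppose that two coordinates $i,j$ of $c$ lie in $(0,1)$. Move to one of the two endpoints of the segment $\{c+y(e_i-e_j):y\in\mathbb R\}\cap[0,1]^M$, with probabilities that preserve the mean. This keeps the sum of the coordinates fixed and makes at least one more coordinate an integer. The product $\prod_l(1-c_lx_l)$ is concave along the segment, so its expectation does not increase.

Repeat until at most one fractional coordinate remains, and round that coordinate without bias. The product is affine in it. The final vector is the indicator of a random set with the stated properties. ∎

*Proof of Theorem 3.2.* Write $P=P_A^\otimes$.

*Upper bound.* Fix $t>0$, and let $q_i^t$ attain $F_i(t)$. Then $\tilde q_i:=(q_i-e^{-t}q_i^t)/(1-e^{-t})$ is a density. The law

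$$Q:=\Big(e^{-t}\bigotimes_{i\in U}q_i^t+(1-e^{-t})\bigotimes_{i\in U}\tilde q_i\Big)\otimes\bigotimes_{i\notin U}p_i$$

belongs to $\mathcal P_G$. Keeping only its first component gives

$$\mathrm{KL}(P_S\|Q_S)\le t+\sum_{i\in S\cap U}F_i(t).$$

For $t=0$ the same holds with $Q=P_G^\otimes$. Now average over $S$ and minimize over $t$.

*Lower bound.* By Lemma 3.1, $F_i(t)=\mathsf E(Y_i-t)^+$ is convex in $t$. Let $t_*$ attain $\psi(c,U)$. First-order optimality provides numbers

$$x_i\in[\mathsf P(Y_i>t_*),\ \mathsf P(Y_i\ge t_*)],\qquad i\in U,$$

with $\sum_Uc_ix_i\le1$, and with equality if $t_*>0$.

Discard the indices with $x_i=0$, for which $F_i(t_*)=0$. For the others put $b_i:=t_*+F_i(t_*)/x_i$. Relabel them $1,\dots,n$ so that $b_1\ge\dots\ge b_n\ge b_{n+1}:=0$. Then

$$\sum_{i=1}^nc_ix_ib_i=\psi(c,U).$$

Since $-x_i$ is a subgradient of $F_i(\cdot)$ at $t_*$,

$$v+F_i(v)\ge(1-x_i)v+x_ib_i\qquad\text{for all }v\ge0. \tag{14}$$

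Fix $S$ and $Q\in\mathcal P_G$. Let $\Pi_i:=\prod_{j\le i,\,j\in S}(1-x_j)$, with $\Pi_0=1$. Apply Lemma 3.2 to the sources in $S\cap\{1,\dots,n\}$, taken in decreasing order of index. By (11) and repeated use of (14),

$$\mathrm{KL}(P_S\|Q_S)\ge\sum_{i=1}^nb_i(\Pi_{i-1}-\Pi_i)=\sum_{i=1}^n(b_i-b_{i+1})(1-\Pi_i).$$

Put $\sigma_i:=\sum_{j\le i}c_jx_j\le1$. By (6),

$$\mathsf E_{w^c}[1-\Pi_i]\ge1-e^{-\sigma_i}\ge(1-1/e)\,\sigma_i.$$

Finally, $\sum_i(b_i-b_{i+1})\sigma_i=\sum_ic_ix_ib_i=\psi(c,U)$. ∎

The following reduction is the idea of [2, Lemma B.2].

**Lemma A.1.** *If $\varphi(w,U)$ is nondecreasing in $U$ with respect to inclusion, then*

$$\max_B\sup_w\min_{G:\,|B\triangle G|\ge k}\varphi(w,A\triangle G)=\sup_w\min_{|U|=k}\varphi(w,U).$$

*Proof.* The choice $B=A$ gives "$\ge$". For the converse, take any $B$ and any $U$ with $|U|=k$. Let $G$ disagree with $B$ on $U$ and agree with $A$ outside $U$. Then $|B\triangle G|\ge k$ and $A\triangle G\subseteq U$. ∎

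*Proof of Corollary 3.1.* The design $w^c$ does not depend on $G$, so Theorem 3.2 gives (7). Both $\psi$ and $H_P$ are nondecreasing in $U$. Lemma A.1 therefore gives (8) and, together with Theorem 3.1, also (9). ∎

## Appendix B

*Proof of Theorem 4.1.* Write $L:=|\log\alpha|$ and $\Gamma:=\Gamma(P)$, and fix $\epsilon\in(0,1)$. By (4), for each $B$ and $w$ there are $G\in\mathcal G(B)$ and $Q\in\mathcal P_G$ such that

$$\sum_Sw_S\,\mathrm{KL}(P_S\|Q_S)<(\Gamma+\epsilon)\rho(B,G). \tag{15}$$

After mixing $Q$ with a small proportion of the law $Q^\circ$ in (12), we may assume that $\mathrm{KL}(P_S\|Q_S)<\infty$ for all $S$. Then (15) persists in a neighborhood of $w$. Since $\mathcal W$ is compact, there is a finite family $\mathcal Q_B$ of pairs $(G,Q)$ such that every $w\in\mathcal W$ satisfies (15) for some pair in $\mathcal Q_B$.

For such a $Q$ and any policy, extended arbitrarily after $T$, let

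$$\Lambda_Q(n):=\sum_{j=1}^n\log\frac{dP_{R(j)}}{dQ_{R(j)}}\big(X_{R(j)}(j)\big),\qquad\bar\Lambda_Q(n):=\sum_{j=1}^n\mathrm{KL}\big(P_{R(j)}\|Q_{R(j)}\big).$$

Under $P$, the difference $\Lambda_Q-\bar\Lambda_Q$ is a martingale. Its increments are given by finitely many centered integrable functions, one for each $S$. For any $\eta>0$, each of these is the sum of a bounded centered function and a function with $L^1$ norm at most $\eta$. Doob's $L^2$ inequality, applied to the bounded parts, gives

$$\mathsf E_P\Big[\max_{n\le N}|\Lambda_Q(n)-\bar\Lambda_Q(n)|\Big]\le C_\eta\sqrt N+\eta N. \tag{16}$$

The left-hand side is thus $o(N)$, uniformly over policies.

Take $N:=\lfloor(1-\epsilon)L/(\Gamma+\epsilon)\rfloor$. By (1), the empirical distribution of $R(1),\dots,R(T)$ belongs to $\mathcal W$. On the event $\{T\le N,\Delta=B\}$, some $(G,Q)\in\mathcal Q_B$ therefore satisfies $\bar\Lambda_Q(T)\le(1-\epsilon)\rho(B,G)L$. By (16), outside an event of probability $o(1)$, the same pair satisfies

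$$\Lambda_Q(T)\le(1-\epsilon/2)\rho(B,G)L. \tag{17}$$

The error constraint gives $\mathsf P_Q(T\le N,\Delta=B)\le e^{-a(B,G)}$. For each pair, a change of measure yields

$$\mathsf P_P\big(T\le N,\ \Delta=B,\ \text{(17) holds}\big)\le\exp\{(1-\epsilon/2)\rho(B,G)L-a(B,G)\}\to0.$$

Summing over the finitely many $B$ and $(G,Q)$ shows that $\mathsf P_P(T\le N)\to0$, uniformly over the policies that satisfy the constraints. Hence $\mathcal J(P)\gtrsim(1-\epsilon)L/(\Gamma+\epsilon)$. Let $\epsilon\to0$. ∎

## Appendix C

This appendix proves the results of Section V.

*Proof of Lemma 5.1.* Identify $\mathbb S$ with a Borel subset of the compact space $\{0,1\}^{\mathbb N}$. Any law on the $M$-fold product with the prescribed marginals is carried by $\mathbb S^M$. Thus $\mathcal P_G$ is a convex, weakly compact set of laws on that product.

Call a function *simple* if it depends on finitely many binary digits. Simple functions are continuous. The KL divergence is the supremum of its values on the finite partitions generated by the digits. Maximizing separately on each cell of such a partition gives

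$$\mathrm{KL}(P_S\|Q_S)=\sup_{f\text{ simple}}\Big\{1+\int f\,dP_S-\int e^f\,dQ_S\Big\}.$$

The expression in braces is affine and weakly continuous in $Q$. It is also concave and sup-norm continuous in $f$. Sion's theorem [22] allows the infimum and the supremum of a separately continuous convex-concave function to be interchanged when both domains are convex and one is compact.

For a family $f=(f_S)_{S\in\mathcal R}$ of simple functions, put

$$z_G(w,f):=\max_{Q\in\mathcal P_G}\sum_Sw_S\int e^{f_S}\,dQ_S.$$

By Sion's theorem and the inequality $\log z\le z-1$,

$$D(w;P,G)=\sup_f\Big\{\sum_Sw_S\!\int\! f_S\,dP_S+1-z_G(w,f)\Big\}\le\sup_f\Big\{\sum_Sw_S\!\int\! f_S\,dP_S-\log z_G(w,f)\Big\}.$$

The scores $g_G(S,\cdot):=f_S-\log z_G(w,f)$ satisfy (10), and the last expression in braces is their mean under $w$ and $P$. This mean is continuous in $(w,f)$. It therefore suffices to enumerate all $B$, all $w$ in a countable dense subset of $\mathcal W$, and all choices of one rational-valued simple family $f$ for each $G\in\mathcal G(B)$. ∎

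*Proof of Theorem 5.1.*

*Error control.* Let the true law be $Q\in\mathcal P_G$, and consider an error event whose probability must be at most $\alpha$. For it to occur, some round $s$ must select a decision $B$ with $a(B,G)\ge|\log\alpha|$ and then succeed.

Conditionally on the data collected before the testing step, (10) makes the exponential of the sum of the scores $g_G$ a nonnegative supermartingale started at $1$. By Ville's inequality, that sum reaches its threshold with probability at most $\alpha/(s(s+1))$. These bounds add up to $\alpha$. The argument for $\beta$ is identical.

*One round.* Fix $P$, write $\Gamma:=\Gamma(P)$ and $L:=|\log\alpha|$, and let $0<\eta<\Gamma/4$. Set

$$N_u:=\Big\lceil\frac{(1+\eta)u}{\Gamma-4\eta}\Big\rceil.$$

For the analysis, imagine that testing continues after a success. Call a round *good* if its first $N_u$ testing instants use at most $(K+\eta)N_u$ observations and end with each sum at least $(1+\eta)\rho(B,G)u$. Below, $c$ and $C$ denote positive constants that do not depend on $\alpha$, $\beta$ or $s$.

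By Lemma 5.1, some fixed plan with rate at least $\Gamma-\eta$ is a candidate for all large $u$. By Hoeffding's inequality, the estimated rates of all candidates are within $\eta$ of their true rates, except with probability $Cu\exp(-cu^{1/4})$. When they are, the selected plan has rate at least $\Gamma-3\eta$.

Given such a plan, apply Hoeffding's inequality to the scores and to the sizes of the sampled sets. The round then fails to be good with probability at most $C\exp(-cu^{3/4})$. Thus, for all large $u$, we have $N_u\le u^2$ and

$$\mathsf P_P(\text{the round is not good}\mid\text{earlier rounds})\le\exp(-u^{1/5}). \tag{18}$$

A good round succeeds within $N_u$ testing instants provided that

$$a(B,G)+\log(s(s+1))\le(1+\eta)\rho(B,G)(L+s)\qquad\text{for all }B\text{ and }G\in\mathcal G(B). \tag{19}$$

For fixed error levels, (19) holds for all large $s$. Hence $T<\infty$ almost surely, and Step 3 ensures (1).

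*Expected time.* For small $\alpha$, both (18) and (19) hold for every $s\ge1$. The stopping time is the larger of two numbers: the time of success, and the total number of observations divided by $K$ and rounded up.

If the first round is good, then $T\le(1+\eta/K)N_{L+1}+C\sqrt{L+1}$. In all cases, $T\le C(L+s)^3$ when $s$ is the last round. For $s\ge2$, this requires that round $s-1$ was not good. By (18),

$$\mathsf E_P[T]\le(1+\eta/K)N_{L+1}+C\sqrt{L+1}+C\sum_{s\ge1}(L+s+1)^3e^{-(L+s)^{1/5}}.$$

The series tends to $0$ as $L\to\infty$. Divide by $L$, and let $\alpha\to0$ and then $\eta\to0$. This gives $\limsup\mathsf E_P[T]/L\le1/\Gamma$, and Theorem 4.1 completes the proof. ∎

## Appendix D

This appendix proves the results of Section VI. Since $m_i(\theta)=\mathsf E[\min\{1,\theta e^{-\ell}\}]$, all sources have the same functions $m(\cdot)$ and $F(\cdot)$.

For each $c\in\mathcal D(K)$, some set $U$ of size $k$ has $\sum_Uc_i\le\lambda$. For the uniform vector $c_i=K/M$, every such set has $\sum_Uc_i=\lambda$. Hence (8) becomes

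$$\Psi_A=\min_{t\ge0}\{t+\lambda F(t)\}\le\lambda I. \tag{20}$$

Let $\bar w$ be the design of Lemma 3.3 for the uniform vector. Throughout, Lemma A.1 converts bounds on $D$ into bounds on $\Gamma$.

*Proof of Theorem 6.1.* (i) For $|U|=k$, inequality (6) gives $\mathsf P_{\bar w}(S\cap U=\emptyset)\le(1-K/M)^k\le e^{-\lambda}$. The lower bound follows from Theorem 3.1(i).

The upper bound follows from the same theorem and the inequality

$$\max_i\ell_i^+\le t+\sum_i(\ell_i-t)^+,\qquad t\ge0,$$

used by Lai and Robbins [23]. It is $o(\lambda)$ because $\mathsf E(\ell-t)^+\to0$ as $t\to\infty$.

(ii) If $k=1$ or $K\le1$, then $|S\cap U|\le1$ under $\bar w$, so $\mathsf P_{\bar w}(S\cap U\ne\emptyset)=\lambda$. Theorem 3.1(i) and (20) give $\Gamma^\otimes=\lambda I$. In general, the bound $\lambda/2$ follows from (i) and $1-e^{-\lambda}\ge\lambda-\lambda^2/2$.

For the remaining bound, let

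$$\chi_i:=\mathbf 1\{\ell_i>0\}-\int_{\{\ell_i>0\}}q_i.$$

Then $|\chi_i|\le1$ and $\int\chi_iq_i=0$. Under $P_A^\otimes$, the $\chi_i$ are iid with mean $d:=\int(p_i-q_i)^+>0$, and their law is determined by that of $\ell$.

Fix $0<\epsilon\le1/2$ and $U\subseteq[M]$. Let $Q\in\mathcal P_{A\triangle U}$ have density

$$\frac12\Big[\prod_{i\in U}(1+\epsilon\chi_i)+\prod_{i\in U}(1-\epsilon\chi_i)\Big]\prod_{i\in U}q_i\prod_{i\notin U}p_i.$$

If $|S\cap U|=j$, then $\mathrm{KL}((P_A^\otimes)_S\|Q_S)=jI-\kappa_j$, where

$$\kappa_j:=\frac j2\,\mathsf E[\log(1-\epsilon^2\chi_1^2)]+\mathsf E\Big[\log\cosh\Big(\sum_{i=1}^j\operatorname{artanh}(\epsilon\chi_i)\Big)\Big].$$

We have $\kappa_0=\kappa_1=0$. For each fixed $j$, Taylor expansion gives $\kappa_j=\binom j2d^2\epsilon^2+O(\epsilon^4)$.

To handle large $j$, take $\epsilon\le d/16$ small enough that $\mathsf E[\operatorname{artanh}(\epsilon\chi_1)]\ge\epsilon d/2$. Jensen's inequality and the bound $\log\cosh y\ge\min\{y^2,y\}/4$, $y\ge0$, give

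$$\kappa_j\ge-j\epsilon^2+\min\{j^2\epsilon^2d^2/16,\ j\epsilon d/8\}\ge j\epsilon^2\qquad\text{for }j\ge32/d^2.$$

We can therefore fix $\epsilon$ and $\delta_0\in(0,I]$, depending only on the law of $\ell$, such that $\kappa_j\ge\delta_0(j-1)$ for all $j\ge1$. Consequently,

$$D(w;P_A^\otimes,A\triangle U)\le(I-\delta_0)\,\mathsf E_w|S\cap U|+\delta_0\,\mathsf P_w(S\cap U\ne\emptyset). \tag{21}$$

The right-hand side is nondecreasing in $U$. We bound its minimum over $|U|=k$ by its average.

Let $\omega(s)$ be the probability that a uniformly random set of size $k$ meets a given set of size $s$. Its increments are nonincreasing and, for $k\ge2$,

$$\omega(s+1)-\omega(s)\le\frac kM\Big(1-\frac{k-1}{M-1}\Big)^s\le\frac kM\,e^{-sk/(2M)}.$$

The linear interpolation of $\omega$ is concave and nondecreasing, so $\mathsf E_w[\omega(|S|)]\le\omega(K)$. If $K\ge2$, then $\lfloor y\rfloor\ge K/4$ for all $y\ge K/2$. Integrating the slope of $\omega$ over $[0,K/2]$ and $[K/2,K]$ gives $\omega(K)\le\lambda(1+e^{-\lambda/8})/2$. The average of (21) now yields

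$$\Gamma^\otimes\le\lambda I-\tfrac12\delta_0\lambda\,(1-e^{-\lambda/8}),$$

which proves the claim.

(iii) For integer $n$ we have $h(n)=\int_0^\infty(1-\mathsf P(\ell\le y)^n)\,dy$. Thus $h$ is concave and nondecreasing, with $h(0)=0$ and $h(\infty)=\operatorname{ess\,sup}\ell$. By (9) and Jensen's inequality, $\Gamma^\otimes\le h(\lambda)$.

Let $|U|=k$. Under $\bar w$, the variable $N:=|S\cap U|$ has mean $\lambda$. Its variance is at most $\lambda$, because (6) makes the inclusion indicators pairwise nonpositively correlated. Since $h(N)\ge h(\lambda)\min\{1,N/\lambda\}$, inequality (9) gives

$$\Gamma^\otimes\ge(1-\lambda^{-1/2})\,h(\lambda)-1.$$

This proves the claim when $h$ is unbounded.

Otherwise, consider $v_0=0$ and $v_j=v_{j-1}+F(v_{j-1})$. By Lemma 3.2 and (11), $D(\bar w;P_A^\otimes,A\triangle U)\ge\mathsf E_{\bar w}[v_N]$. The continuous function $F$ is positive on $[0,\operatorname{ess\,sup}\ell)$, so $\lim_jv_j\ge\operatorname{ess\,sup}\ell$. Chebyshev's inequality for $N$ gives $\liminf\Gamma^\otimes\ge h(\infty)$, as required. ∎

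*Proof of Theorem 6.2.* For every $A$ we have $\ell=\mu^2/2+\mu Z$ in law, where $Z$ is standard normal.

(i) The expected maximum of $n$ independent standard normal variables is asymptotic to $\sqrt{2\log n}$. Theorem 6.1(iii) therefore gives the claim for $\Gamma^\otimes$.

For the supremum, take $t=\mu^2/2+\mu\sqrt{2\log\lambda}$ in Theorem 6.1(i). Since $\mathsf E(Z-y)^+\le e^{-y^2/2}$ for $y\ge0$, we get $\Gamma(P)\le t+\mu$ for every $P\in\mathcal P_A$.

(ii) Let $\phi(y):=y-1+e^{-y}$. With $W$ as in the proof of Lemma 3.1, put

$$\underline F(t):=\mathsf E(\log W-t)^+=\mathsf E[\phi((\ell-t)^+)],\qquad t_0:=-\log m(1).$$

By (13) and the monotonicity of $m(\theta)$ and $\theta/m(\theta)$, we have $\log W\le Y\le(\log W)^++t_0$. Hence

$$F(t+t_0)\le\underline F(t)\le F(t),\qquad t\ge0. \tag{22}$$

Here $m(1)=2\,\mathsf P(Z>\mu/2)$. The normal hazard rate at $y\ge0$ is at most $1+y$, so $t_0\le\mu/2+\mu^2/8$. Write $z:=\sqrt{\log(2+\lambda\mu)}$, and let $c,C$ denote positive absolute constants.

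For the upper bound, take $t=\mu^2/2+\sqrt2\,\mu z$. For $y\ge0$ we have $\phi(y)\le y^2/2$ and $\mathsf E[((Z-y)^+)^2]\le e^{-y^2/2}/2$. Thus

$$\lambda\underline F(t)\le\lambda\mu^2e^{-z^2}/4\le\mu/4.$$

By (20) and (22), $\Gamma^\otimes\le t+t_0+\mu/4\le C(\mu^2+\mu z)$. Also $\Gamma^\otimes\le\lambda\mu^2/2$.

For the lower bound, Theorem 6.1(i) gives

$$\Gamma^\otimes\ge c\min\{\lambda,1\}\,\mu^2. \tag{23}$$

Since $F$ is nonincreasing, (20) implies $\Psi_A\ge\min\{t,\lambda F(t)\}$ for every $t\ge0$. At $t=\mu z/2$,

$$F(t)\ge\underline F(t)\ge\phi(\mu)\,\mathsf P(Z>1+z/2)\ge c\min\{\mu,\mu^2\}\,e^{-z^2/4}.$$

By (7), it follows that

$$\Gamma^\otimes\ge c\min\Big\{\mu z,\ \lambda\min\{\mu,\mu^2\}(2+\lambda\mu)^{-1/4}\Big\}. \tag{24}$$

There are four cases.

- If $\mu\le1$ and $\lambda\mu\le1$, then (24) gives $\Gamma^\otimes\ge c\lambda\mu^2$.
- If $\mu\le1$ and $\lambda\mu>1$, then (24) gives $\Gamma^\otimes\ge c\mu z$, and $\mu^2\le C\mu z$.
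- If $\mu>1$ and $\lambda>\mu$, then $\lambda\ge\sqrt{\lambda\mu}$. So (24) gives $\Gamma^\otimes\ge c\mu z$, while (23) gives $\Gamma^\otimes\ge c\mu^2$.
- If $\mu>1$ and $\lambda\le\mu$, then $z\le C\mu$, and (23) suffices.

(iii) By (7), the ratio is at least $1-1/e$. Take $M=k^2$ and $K=k$, so that $\lambda=1$. By (20) and Lemma 3.1,

$$\Psi_A=\min_{t\ge0}\mathsf E[\max\{Y,t\}]=I.$$

For $|U|=k$ we have $H_{P_A^\otimes}(w,U)\le h(k)\,\mathsf P_w(S\cap U\ne\emptyset)$. Averaging over $U$, as in the proof of Theorem 6.1(ii), gives

$$\frac{\Gamma^\otimes}{\Psi_A}\le\frac{h(k)}I\,\omega(k)=\frac{h(k)}I\left(1-\binom{k^2-k}{k}\Big/\binom{k^2}{k}\right).$$

For fixed $k$, the ratio $h(k)/I$ tends to $1$ as $\mu\to\infty$. The last factor tends to $1-1/e$ as $k\to\infty$. ∎
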